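\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,enumerate,fullpage}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\be}{\bm{e}}
\newcommand{\bn}{\bm{n}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\ip}[1]{\langle #1\rangle}

\title{A One-Supermartingale Proof of the High-Probability Last-Iterate Rate
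for Two-Point Gaussian Zeroth-Order SGD}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Ye's theorem that same-sample two-point Gaussian
zeroth-order SGD has last-iterate error \(\widetilde{\cO}(d/T)\) with high
probability, for smooth, strongly convex objectives and sub-Gaussian gradient
noise. We multiply the optimality gap by a linear weight, add a deterministic
offset, and raise the result to the power \(\log(1/\delta)\). A one-step
calculation shows that this process is a supermartingale, and one application
of Ville's inequality then bounds all iterates at once. The recursion is never
unrolled, and no union bound is taken. The resulting estimate has explicit
constants and implies the original theorem in full. It holds for every
dimension, horizon, and confidence level, and it replaces the product of the
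horizon and confidence logarithms in the leading term by their sum.
\end{abstract}

\section{Introduction}

This paper concerns the problem
\begin{equation}\label{eq:problem}
  \min_{\bx\in\RR^d} f(\bx)=\EE_\xi[f(\bx;\xi)]
\end{equation}
when the sample functions \(f(\cdot;\xi)\) can be evaluated but their
gradients cannot. A standard method estimates one directional derivative from
two evaluations and moves along that direction
\citep{ghadimi2013,nesterov2017}. For smooth, strongly convex \(f\), the
expected error after \(T\) steps is of order \(d/T\). On its own, this
certifies only an error of order \(d/(\delta T)\) at confidence \(1-\delta\).
\citet{ye2026} proved that the last iterate in fact has error
\(\widetilde{\cO}(d/T)\), with logarithmic dependence on \(1/\delta\). Our aim
is a simple proof of that theorem.

The difficulty is that the contraction in each step is random, and it nearly
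vanishes when the search direction is nearly orthogonal to the gradient. Ye
unrolls the descent recursion, so that each noise term is multiplied by all
later contraction factors. To control these products, the proof uses
concentration of angles over all time intervals, a filtration enlarged by
future angles, a stitched martingale boundary, three further concentration
events, and an induction over time.

One would prefer to average over the direction within each step, as in the
analysis in expectation. The obvious attempt is to make
\(\exp(\lambda t\Delta_t)\) a supermartingale, up to a deterministic factor,
where \(\Delta_t\) is the optimality gap. This fails even for a noiseless
quadratic in the plane. With positive probability a step makes almost no
progress, and then the exponent increases by about \(\lambda\Delta_t\), which
is not bounded over the state space. The parameter \(\lambda\) has to shrink
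when the gap is large. A power function arranges this automatically: for
\(Y,Y',p>0\), the inequality \(z\le e^{z-1}\) gives
\begin{equation}\label{eq:power}
  \Big(\frac{Y'}{Y}\Big)^{p}\le\exp\Big(\frac pY\,(Y'-Y)\Big).
\end{equation}
To show that \(Y_t^p\) is a supermartingale, we therefore need an exponential
moment of the increment only at the parameter \(p/Y_t\). For a suitable affine
function \(Y_t\) of \(\Delta_t\), this parameter is small enough at every
state.

\paragraph{Contributions.}
\begin{enumerate}[(i)]
  \item We prove the main theorem of \citet{ye2026} from one descent
  inequality, one exponential estimate for a single step, and
  Eq.~\eqref{eq:power}. The only concentration result that we quote is Ville's
  maximal inequality.
  \item The same argument gives a sharper bound, with numerical constants and
  with no relation imposed between \(d\), \(T\), and \(\delta\).
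\end{enumerate}

After a discussion of earlier work, Section~\ref{sec:prelim} fixes the setting
and Section~\ref{sec:main} states the results. Section~\ref{sec:analysis}
constructs the supermartingale. The appendices verify the one-step estimates.

\subsection{Related Work}

\paragraph{Stochastic zeroth-order methods.}
Gaussian finite-difference methods were analyzed in expectation by
\citet{ghadimi2013} and \citet{nesterov2017}. The closest work to ours is
\citet{ye2026}, which follows an earlier high-probability study by the same
author \citep{ye2026earlier}. The algorithm, the assumptions, and the target
theorem all come from \citet{ye2026}. So do two elementary ingredients that we
prove again: the splitting of one step in Lemma~\ref{lem:descent}, and the
bound on the projected squared noise in Lemma~\ref{lem:mgf}(c). The theorem
was originally stated for \(d\ge16\log(6T/\delta)\). A revision dated July
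2026 allows every \(d\ge2\) and retains the scan and product-martingale
argument. Table~\ref{tab:compare} compares both versions with ours. The
revision also treats other direction laws and oracle models, which we do not
consider.

\paragraph{High-probability first-order methods.}
Recursive bounds on moment generating functions were used for SGD by
\citet{harvey2019}, and under the Polyak--{\L}ojasiewicz inequality by
\citet{madden2024}. From these papers, and from \citet{liu2023} and
\citet{liuzhou2024}, we take the idea of paying for the variance of the linear
noise term with part of the descent. In the first-order setting that descent
is determined by the current iterate, so the obstruction described above does
not arise.

\paragraph{Stochastic approximation with multiplicative noise.}
\citet{chen2023} obtain maximal bounds by applying Ville's inequality to an
exponential of a rescaled Lyapunov function. They treat multiplicative noise
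by bootstrapping from an a priori bound on the iterates. Other routes include
peeling \citep{pham2025} and induction over good events \citep{chandak2026}.
The use of high polynomial moments when exponential moments are unavailable is
familiar from linear stochastic approximation \citep{durmus2021}. Compensating
the error terms of a recursion to obtain a supermartingale goes back at least
to \citet{robbins1971}. We claim none of these general devices as new. Our
contribution is a potential that combines them and reduces Ye's theorem to a
calculation for one step.

\begin{table}[tb]
  \centering\small
  \begin{tabular}{llll}
    \hline
    \textbf{Reference} & \textbf{Dimension} & \textbf{Logarithmic factor}
      & \textbf{Prefactor}\\ \hline
    \citet{ye2026}, original & \(d\ge16\log(6T/\delta)\) & \(\Lambda\Gamma\)
      & \(\exp(\cO(\Gamma/T_0))\)\\
    \citet{ye2026}, revised & \(d\ge2\) & \(\Lambda\Gamma\)
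      & \(\exp(\cO(\Gamma/T_0))\)\\
    \textbf{This paper} & \(d\ge1\) & \(\Lambda+p\)
      & \(\cO(1+p/T_0)\)\\ \hline
  \end{tabular}
  \caption{Factors multiplying the noise term \(dL\sigma^2/(\mu^2(T+T_0))\),
  up to universal constants. Here \(T_0=32dL/\mu\), \(\Lambda=\log(T+T_0)\),
  \(p=\log(1/\delta)\), and \(\Gamma\ge2+p\) is Ye's confidence factor.}
  \label{tab:compare}
\end{table}

\section{Preliminaries and Assumptions}\label{sec:prelim}

\subsection{Preliminaries}

Algorithm~\ref{alg:zsgd} is the method of \citet{ye2026}, with the same
parameters. The constants \(L\) and \(\mu\) are those of
Assumption~\ref{ass:f}. We ignore the null event on which some \(\bu_t\)
vanishes.

\begin{algorithm}[ht]
  \caption{Two-point Gaussian zeroth-order SGD with a shared sample}
  \label{alg:zsgd}
  \begin{algorithmic}[1]
    \STATE \textbf{Input:} a deterministic point \(\bx_0\in\RR^d\) and an
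      integer \(T\ge1\).
    \STATE Put \(T_0=32dL/\mu\) and \(\alpha=1/\sqrt{d(T+T_0)}\).
    \FOR{\(t=0,\dots,T-1\)}
      \STATE Sample \(\bu_t\sim\cN(0,\bm I_d)\) and \(\xi_t\), independently
        of each other and of the past.
      \STATE Move to
      \[
        \bx_{t+1}=\bx_t-\frac{4d}{\mu(t+T_0)\norm{\bu_t}^2}\cdot
        \frac{f(\bx_t+\alpha\bu_t;\xi_t)-f(\bx_t-\alpha\bu_t;\xi_t)}{2\alpha}
        \,\bu_t.
      \]
    \ENDFOR
    \STATE \textbf{Output:} \(\bx_T\).
  \end{algorithmic}
\end{algorithm}

Let \(\bx^*\) be the minimizer of \(f\), and write
\[
  \Delta_t:=f(\bx_t)-f(\bx^*),\qquad T_t:=t+T_0.
\]
Let \(\cF_t\) be generated by \((\bu_j,\xi_j)_{j<t}\), and put
\(\EE_t:=\EE[\,\cdot\mid\cF_t]\). Thus \(\bx_t\) is \(\cF_t\)-measurable and
\((\bu_t,\xi_t)\) is independent of \(\cF_t\).

\subsection{Assumptions}

We work under the three hypotheses of \citet{ye2026}.

\begin{assumption}[Smoothness and strong convexity]\label{ass:f}
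There are constants \(0<\mu\le L\) such that, for all \(\bx,\by\in\RR^d\),
\[
  \frac\mu2\norm{\by-\bx}^2
  \le f(\by)-f(\bx)-\ip{\nabla f(\bx),\by-\bx}
  \le\frac L2\norm{\by-\bx}^2.
\]
\end{assumption}

\begin{assumption}[Smooth, unbiased samples]\label{ass:sample}
Almost every sample function \(f(\cdot;\xi)\) has an \(L\)-Lipschitz gradient.
At every \(\bx\), the noise \(\be(\bx;\xi):=\nabla f(\bx)-\nabla f(\bx;\xi)\)
has mean zero.
\end{assumption}

\begin{assumption}[Sub-Gaussian noise]\label{ass:noise}
For some \(\sigma>0\), all \(\bx\in\RR^d\), and all
\(0\le\theta<\sigma^{-2}\),
\[
  \EE_\xi\exp\big(\theta\norm{\be(\bx;\xi)}^2\big)\le\exp(\theta\sigma^2).
\]
\end{assumption}

Since \(\mu\le L\), we have \(T_0\ge32d\). Minimizing the lower bound on
\(f(\by)\) in Assumption~\ref{ass:f} over \(\by\) gives the
Polyak--{\L}ojasiewicz inequality
\begin{equation}\label{eq:PL}
  \norm{\nabla f(\bx_t)}^2\ge2\mu\Delta_t,
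\end{equation}
which is our only use of strong convexity.

\section{Main Results}\label{sec:main}

For a horizon \(T\) and a failure probability \(\delta\), put
\begin{equation}\label{eq:constants}
  p:=\log\frac1\delta,\qquad
  \Lambda:=\log(T+T_0),\qquad
  B:=\frac{32dL\sigma^2}{\mu^2}+\frac{4dL^2}{\mu},\qquad
  r:=1+\frac{1+18p}{T_0}.
\end{equation}
The two parts of \(B\) come from the gradient noise and the finite-difference
bias.

\begin{theorem}[Uniform bound on the iterates]\label{thm:main}
Let Assumptions~\ref{ass:f}--\ref{ass:noise} hold, and let \(d\ge1\),
\(T\ge1\), and \(0<\delta<1\). With probability at least \(1-\delta\), the
iterates of Algorithm~\ref{alg:zsgd} satisfy
\begin{equation}\label{eq:main}
  f(\bx_k)-f(\bx^*)\le e\,r\,\frac{T_0\Delta_0+B(\Lambda+3p)}{k+T_0}
  \qquad\text{for all }k=0,\dots,T.
\end{equation}
\end{theorem}

Ye's theorem follows by comparing constants. It is stated in terms of the
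confidence factor
\[
  \Gamma_T(\delta)=1+\log\frac1\delta+\log J_T+\log(e+T_0)
  +\log\log(e+\mathfrak S),
\]
where \(J_T=1+\lceil\log_2(T(T+T_0)/T_0)\rceil\) and
\(\mathfrak S=e+T_0+d+\Delta_0+L+\mu^{-1}+\sigma^2\). The revised version
omits the last summand. In either form \(\Gamma_T(\delta)\ge2+p\), and we need
nothing else about it. Given \(\Gamma\ge2+p\) and constants
\(C,C_{\rm abs}>0\), put \(c_\delta:=\Gamma/\Lambda\),
\(c_\rho:=2\exp(2C\Gamma/T_0)\), and
\begin{equation}\label{eq:cC}
\begin{aligned}
  \cC:=\max\bigg\{&\frac{T_0\Delta_0}{d\Lambda\Gamma},\quad
  \frac{8c_\rho T_0\Delta_0}{d\Lambda\Gamma},\quad
  \frac{C_{\rm abs}L\sigma^2c_\rho^2}{\mu^2}\Big(1+\frac{c_\delta}{T_0}\Big),\\
  &\frac{C_{\rm abs}Lc_\rho\sigma^2}{\mu^2\Gamma}
     \Big(1+\frac{dc_\delta}{T_0}\Big),\quad
  \frac{C_{\rm abs}c_\rho(1+c_\delta)}{\Gamma}
     \Big(1+\frac{L^2}{\mu}+\frac{L^3}{\mu^2}\Big)\bigg\}.
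\end{aligned}
\end{equation}

\begin{corollary}[Ye's last-iterate theorem]\label{cor:ye}
In the setting of Theorem~\ref{thm:main}, let \(\Gamma\ge2+p\) and
\(C_{\rm abs}\ge120\). Suppose that either
\begin{enumerate}[(a)]
  \item \(d\ge16\log(6T/\delta)\), with \(C>0\) arbitrary; or
  \item \(C\ge9\), with \(d\ge1\) arbitrary.
\end{enumerate}
Then, with probability at least \(1-\delta\),
\begin{equation}\label{eq:ye}
  f(\bx_k)-f(\bx^*)\le\frac{\cC d\Lambda\Gamma}{k+T_0}
  \qquad\text{for all }k=0,\dots,T.
\end{equation}
For fixed \(L,\mu,\sigma\), and \(C_{\rm abs}\), the bound at \(k=T\) is
\begin{equation}\label{eq:ye_order}
  \cO\bigg(\frac{c_\rho T_0\Delta_0}{T+T_0}
  +c_\rho^2\,\frac{d\Lambda\Gamma}{T+T_0}
  \Big(1+\frac{\Gamma}{T_0}\Big)\bigg).
\end{equation}
\end{corollary}

\begin{remark}[Scope of the results]
Case (a) with \(\Gamma=\Gamma_T(\delta)\) is Theorem~1 of \citet{ye2026} as
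originally stated, whatever the value of the universal constant \(C\) there.
Case (b) drops the dimension condition, as the revision does.
Theorem~\ref{thm:main} says more, because \(r\) does not depend on \(T\) and
grows only linearly in \(\log(1/\delta)\). Its bound at \(k=T\) is therefore
\(\widetilde{\cO}(d/T)\) for all \(d\), \(T\), and \(\delta\). In particular,
\(\widetilde{\cO}(d/\varepsilon)\) function evaluations suffice for every
accuracy \(\varepsilon\in(0,1)\), with no admissibility condition on the
horizon. Here \(\widetilde{\cO}\) hides logarithmic factors and the parameters
\(L,\mu,\sigma,\Delta_0\).
\end{remark}

\section{Convergence Analysis by a Single Supermartingale}\label{sec:analysis}

We first state two lemmas about a single iteration \(0\le t<T\), under
Assumptions~\ref{ass:f}--\ref{ass:noise}. Both are proved in
Appendix~\ref{app:proofs}. We then deduce Theorem~\ref{thm:main}.

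\subsection{One-Step Estimates}

Denote the unit search direction, and the components of the gradient and of
the noise along it, by
\[
  \bv_t:=\frac{\bu_t}{\norm{\bu_t}},\qquad
  a_t:=\ip{\bv_t,\nabla f(\bx_t)},\qquad
  b_t:=\ip{\bv_t,\be(\bx_t;\xi_t)}.
\]

\begin{lemma}[Descent inequality]\label{lem:descent}
Almost surely, \(T_t(\Delta_{t+1}-\Delta_t)\le A_t+Q_t+S_t\), where
\[
  A_t:=\frac{4d}{\mu}\Big(a_tb_t-\frac{a_t^2}{2}\Big),\qquad
  Q_t:=\frac{16d^2L}{\mu^2T_t}\,b_t^2,\qquad
  S_t:=\frac{2L^2}{\mu T_t}\norm{\bu_t}^2.
\]
\end{lemma}

The term \(A_t\) keeps the descent together with the linear noise, while
\(Q_t\) is the quadratic noise and \(S_t\) is the smoothing bias. Each has an
elementary exponential moment, and H\"older's inequality combines the three.

\begin{lemma}[Exponential moment of one step]\label{lem:step}
If \(\lambda\) is \(\cF_t\)-measurable and \(0\le\lambda\le1/(3B)\), then
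\[
  \EE_t\exp\big(\lambda T_t(\Delta_{t+1}-\Delta_t)\big)
  \le\exp\Big(-\min\Big\{\lambda\Delta_t,\frac1{18}\Big\}
  +\frac{\lambda B}{T_t}\Big).
\]
\end{lemma}

The cap \(1/18\) accounts for directions that are nearly orthogonal to the
gradient. The potential below contains two shifts: \(18p\) makes this cap
harmless, and \(3p\) keeps \(\lambda\) in the permitted range.

\subsection{Supermartingale Proof of Theorem~\ref{thm:main}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For \(0\le t\le T\), define
\[
  Y_t:=(T_t+18p)\,\Delta_t+rB\bigg(3p+\sum_{j=t}^{T-1}\frac1{T_j}\bigg)>0.
\]
We claim that \((Y_t^p)_{t=0}^T\) is a supermartingale. Fix \(t<T\) and
consider the \(\cF_t\)-measurable variables
\[
  \theta:=\frac p{Y_t},\qquad
  \lambda:=\frac{T_t+1+18p}{T_t}\,\theta.
\]
The bounds \(Y_t\ge18p\Delta_t\) and \(Y_t\ge3prB\), together with the
definition of \(r\), give
\begin{equation}\label{eq:range}
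  \theta\Delta_t\le\frac1{18},\qquad
  \theta\le\lambda\le r\theta\le\frac1{3B}.
\end{equation}
By the definition of \(Y_t\),
\[
  \theta\,(Y_{t+1}-Y_t)
  =\lambda T_t(\Delta_{t+1}-\Delta_t)+\theta\Delta_t-\frac{r\theta B}{T_t}.
\]
Applying Eq.~\eqref{eq:power}, Lemma~\ref{lem:step}, and
Eq.~\eqref{eq:range} in turn, we obtain
\[
  \frac{\EE_t[Y_{t+1}^p]}{Y_t^p}
  \le\EE_t\,e^{\theta(Y_{t+1}-Y_t)}
  \le\exp\Big(\theta\Delta_t-\min\Big\{\lambda\Delta_t,\frac1{18}\Big\}
  +\frac{(\lambda-r\theta)B}{T_t}\Big)
  \le1.
\]
Since \(Y_0\) is deterministic, this proves the claim, including
integrability. Ville's inequality (Lemma~\ref{lem:ville}) now gives
\[
  \PP\Big(\max_{0\le k\le T}Y_k\ge eY_0\Big)\le e^{-p}=\delta.
\]
Finally, \(T_0+18p\le rT_0\) and
\(\sum_{j=0}^{T-1}1/T_j\le\int_{T_0-1}^{T+T_0-1}z^{-1}\,\mathrm dz\le\Lambda\).
Hence, with probability at least \(1-\delta\), every \(k\le T\) satisfies
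\[
  T_k\Delta_k\le Y_k\le eY_0\le er\big(T_0\Delta_0+B(\Lambda+3p)\big).
  \qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ye}]
In case (a), \(p\le d/16\le T_0/512\), so \(r\le1+1/32+18/512<1.1\) and
\(er<3\). In case (b), \(r\le\exp(18\Gamma/T_0)\le c_\rho/2\). Since
\(c_\rho\ge2\), both cases give \(er\le\frac32c_\rho\). Also
\(\Lambda+3p\le3(\Lambda+\Gamma)\). On the event of Theorem~\ref{thm:main},
we thus have, for all \(k\le T\),
\[
  T_k\Delta_k\le\frac32c_\rho T_0\Delta_0
  +144\,c_\rho\frac{dL\sigma^2}{\mu^2}(\Lambda+\Gamma)
  +18\,c_\rho\frac{dL^2}{\mu}(\Lambda+\Gamma).
\]
Put \(M:=\cC d\Lambda\Gamma\). Because \(\Lambda,\Gamma\ge2\), we have
\(\Lambda\Gamma\ge\Lambda+\Gamma=(1+c_\delta)\Lambda\). The second, third, and
fifth entries of Eq.~\eqref{eq:cC} therefore yield
\[
  M\ge8c_\rho T_0\Delta_0,\qquad
  M\ge2C_{\rm abs}\,c_\rho\frac{dL\sigma^2}{\mu^2}(\Lambda+\Gamma),\qquad
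  M\ge C_{\rm abs}\,c_\rho\frac{dL^2}{\mu}(\Lambda+\Gamma).
\]
So \(T_k\Delta_k\le(3/16+90/C_{\rm abs})M\le M\), which is
Eq.~\eqref{eq:ye}. For Eq.~\eqref{eq:ye_order}, the first two entries of
Eq.~\eqref{eq:cC} contribute at most \(8c_\rho T_0\Delta_0\) to \(M\). The
other three entries are \(\cO(c_\rho^2(1+\Gamma/T_0))\), because
\(c_\delta\le\Gamma\), \(\Gamma\ge1\), and \(d\le T_0\).
\end{proof}

\section{Conclusion}

The high-probability rate of two-point Gaussian zeroth-order SGD can be proved
one step at a time, like the rate in expectation. A random direction limits
how much one step can reduce an exponential moment. Raising a shifted,
weighted optimality gap to the power \(\log(1/\delta)\) respects this limit at
every state, and a single maximal inequality then controls the whole
trajectory.

\appendix

\section{Useful Lemmas}

\begin{lemma}[\citealp{ville1939}]\label{lem:ville}
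Every nonnegative supermartingale \((Z_t)_{t=0}^T\) satisfies
\(\PP(\max_{t\le T}Z_t\ge z)\le\EE[Z_0]/z\) for all \(z>0\).
\end{lemma}

The next lemma lists four elementary integrals. The argument for (a) is the
usual one \citep[Proposition~2.5.2]{vershynin2018}.

\begin{lemma}[Elementary exponential moments]\label{lem:mgf}
Fix \(\bx\in\RR^d\) and a unit vector \(\bn\). Let \(\be=\be(\bx;\xi)\) be as
in Assumptions~\ref{ass:sample} and~\ref{ass:noise}, let
\(\bu\sim\cN(0,\bm I_d)\) be independent of \(\xi\), and put
\(\bv=\bu/\norm{\bu}\). Then
\begin{enumerate}[(a)]
  \item \(\EE\exp(\theta\ip{\bn,\be})\le\exp(\theta^2\sigma^2)\)
    for \(\theta\in\RR\);
  \item \(\EE\exp(-2\theta d\ip{\bv,\bn}^2)\le\exp(-\min\{\theta,1/6\})\)
    for \(\theta\ge0\);
  \item \(\EE\exp(\theta\ip{\bv,\be}^2)\le\exp(2\theta\sigma^2/d)\)
    for \(0\le\theta<\sigma^{-2}\);
  \item \(\EE\exp(\theta\norm{\bu}^2)\le\exp(2\theta d)\)
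    for \(0\le\theta\le1/4\).
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The variable \(X=\ip{\bn,\be}\) has mean zero, and \(X^2\le\norm{\be}^2\).
If \(|\theta|\sigma<1\), the inequality \(e^z\le z+e^{z^2}\) gives
\(\EE e^{\theta X}\le\EE e^{\theta^2X^2}\le e^{\theta^2\sigma^2}\). If
\(|\theta|\sigma\ge1\), then
\(\theta X\le\theta^2\sigma^2/2+X^2/(2\sigma^2)\) gives
\(\EE e^{\theta X}\le e^{(\theta^2\sigma^2+1)/2}\le e^{\theta^2\sigma^2}\).

(b) Let \(W=d\ip{\bv,\bn}^2\). By symmetry \(\EE W=1\). Since \(\norm{\bu}\)
and \(\bv\) are independent and \(\EE\norm{\bu}^4\ge d^2\), we have
\(\EE W^2\le\EE\ip{\bu,\bn}^4=3\). For \(\theta\le1/6\), the inequality
\(e^{-z}\le1-z+z^2/2\) on \([0,\infty)\) gives
\[
  \EE e^{-2\theta W}\le1-2\theta+6\theta^2\le1-\theta\le e^{-\theta}.
\]
The left side is nonincreasing in \(\theta\), which covers \(\theta>1/6\).

(c) For each integer \(m\ge1\), averaging over \(\bv\) gives
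\(\EE\ip{\bv,\be}^{2m}\le\EE[\norm{\be}^{2m-2}\ip{\bv,\be}^2]
=\EE\norm{\be}^{2m}/d\). Sum the exponential series and use \(e^z-1\le2z\) on
\([0,1]\):
\[
  \EE e^{\theta\ip{\bv,\be}^2}
  \le1+\frac{e^{\theta\sigma^2}-1}{d}
  \le1+\frac{2\theta\sigma^2}{d}\le e^{2\theta\sigma^2/d}.
\]

(d) The expectation equals \((1-2\theta)^{-d/2}\), and \(-\log(1-z)\le2z\) on
\([0,1/2]\).
\end{proof}

\section{Proofs of Section~\ref{sec:analysis}}\label{app:proofs}

In both proofs we drop the index \(t\) from
\(\bu,\bv,\xi,a,b,A,Q\), and \(S\).

\begin{proof}[Proof of Lemma~\ref{lem:descent}]
By Assumption~\ref{ass:sample}, each value \(f(\bx_t\pm\alpha\bu;\xi)\) is
within \(L\alpha^2\norm{\bu}^2/2\) of its first-order expansion at \(\bx_t\).
Hence
\[
  \frac{f(\bx_t+\alpha\bu;\xi)-f(\bx_t-\alpha\bu;\xi)}{2\alpha\norm{\bu}}
  =a-b+c,\qquad\text{where}\quad
  c^2\le\frac{L^2\alpha^2\norm{\bu}^2}{4}\le\frac{L^2\norm{\bu}^2}{4dT_t}.
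\]
The update is therefore \(\bx_{t+1}=\bx_t-h(a-b+c)\bv\), where
\(h:=4d/(\mu T_t)\) satisfies \(Lh\le1/8\). By the smoothness of \(f\),
\begin{align*}
  \frac{\Delta_{t+1}-\Delta_t}{h}
  &\le-a^2+ab-ac+\frac{Lh}{2}(a-b+c)^2\\
  &\le-a^2+ab+\Big(\frac{a^2}{4}+c^2\Big)+\frac{Lh}{2}\big(4a^2+2b^2+4c^2\big)\\
  &\le ab-\frac{a^2}{2}+Lh\,b^2+2c^2.
\end{align*}
Multiply by \(hT_t=4d/\mu\) and insert the bound on \(c^2\).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
Condition on \(\cF_t\), so that \(\bx_t\), \(\Delta_t\), and \(\lambda\) are
fixed. Put \(s:=3\lambda\). Since \(s\le1/B\), we have
\(s\le\mu^2/(32dL\sigma^2)\) and \(s\le\mu/(4dL^2)\).

\medskip\noindent\textbf{Descent and linear-noise term.}
Let \(\gamma:=4ds/\mu\), so that \(sA=\gamma(ab-a^2/2)\) and
\(\gamma\sigma^2\le\mu/(8L)\le1/4\). Fix \(\bu\) and integrate over \(\xi\).
Lemma~\ref{lem:mgf}(a), with unit vector \(\bv\) and \(\theta=\gamma a\),
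gives
\[
  \EE_\xi\,e^{sA}\le\exp\Big(\gamma^2\sigma^2a^2-\frac{\gamma a^2}{2}\Big)
  \le\exp\Big(-\frac{\gamma a^2}{4}\Big).
\]
Write \(\nabla f(\bx_t)=\norm{\nabla f(\bx_t)}\bn\) with a unit vector
\(\bn\), chosen arbitrarily if the gradient is zero. By Eq.~\eqref{eq:PL},
\(\gamma a^2/4\ge2s\Delta_t\,d\ip{\bv,\bn}^2\). Now integrate over \(\bu\),
using Lemma~\ref{lem:mgf}(b) with \(\theta=s\Delta_t\):
\[
  \EE_t\,e^{sA}\le\exp\big(-\min\{s\Delta_t,1/6\}\big).
\]

\medskip\noindent\textbf{Quadratic-noise and smoothing-bias terms.}
The coefficient of \(b^2\) in \(sQ\) is at most
\(d/(2T_t\sigma^2)<\sigma^{-2}\). The coefficient of \(\norm{\bu}^2\) in
\(sS\) is at most \(1/(2dT_t)\le1/4\). Parts (c) and (d) of
Lemma~\ref{lem:mgf} thus apply, and give
\[
  \EE_t\,e^{sQ}\cdot\EE_t\,e^{sS}
  \le\exp\Big(\frac{32sdL\sigma^2}{\mu^2T_t}\Big)
     \exp\Big(\frac{4sdL^2}{\mu T_t}\Big)
  =\exp\Big(\frac{sB}{T_t}\Big).
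\]

\medskip\noindent\textbf{Combining the terms.}
By Lemma~\ref{lem:descent} and H\"older's inequality,
\[
  \EE_t\,e^{\lambda T_t(\Delta_{t+1}-\Delta_t)}
  \le\big(\EE_t\,e^{sA}\cdot\EE_t\,e^{sQ}\cdot\EE_t\,e^{sS}\big)^{1/3}
  \le\exp\Big(-\min\Big\{\lambda\Delta_t,\frac1{18}\Big\}
  +\frac{\lambda B}{T_t}\Big).
  \qedhere
\]
\end{proof}

\end{document}
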